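# Every Probabilistic Forecaster Can Be Made Robust at Constant Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness certificates for probabilistic forecasters weaken as the context grows, and the noise behind them can cost accuracy at every step. We determine what robustness must cost when it is measured over a run of rolling forecasts. Every autoregressive model on $\{0,\dots,B\}^n$ lies within total variation $\alpha$ of a model with the following property: on every series, any $k\le n$ substitutions, insertions or deletions change the $\tau$-step forecasts by a total of $O(\tau k\log(2nB/k)+\tau\log(1/\alpha))$ in squared Hellinger distance. The total log loss increases by at most $\log\frac1{1-\alpha}$ on every series. A matching lower bound shows that the dependence on $n$, $k$, $B$ and $\tau$ is optimal. For real-valued series, we obtain a certificate against dense $l_\infty$ perturbations that is independent of the context length, at a cost of one bit over the randomized training loss. The results are existence theorems, and we show that a general black-box implementation needs exponentially many queries.

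## 1 INTRODUCTION

A deployed forecaster works on a growing record. Each new sales figure or meter reading is appended to the history, and a new predictive distribution is issued. A corrupted entry stays in the record, so a model with long memory may be misled by it indefinitely. Such corruptions arise from faulty sensors and missing rows, and they can also be designed by an adversary (Dang-Nhu et al., 2020).

Yoon et al. (2022) formulated robustness for probabilistic forecasters in terms of Wasserstein distance and certified it by randomized smoothing. With noise level $\sigma$, their certificate for a perturbation $\delta$ is proportional to $\|\delta\|_2/\sigma$. It allows one bad observation to shift every later forecast by a fixed amount. If all $T$ observations in the context move by $\varepsilon$, it is informative only for $\varepsilon\lesssim\sigma/\sqrt T$. Kumar et al. (2023) certified average performance over a stream, but their bound grows linearly with the context length. These results leave open whether a forecaster has to give up memory or accuracy in order to be robust.

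We show that, over a run of rolling forecasts, it has to give up neither. The reason is specific to forecasting: every target later becomes an input. A perturbation that keeps changing the forecasts is therefore accompanied by evidence that the model can use.

**Contributions.** We prove that every autoregressive model has an arbitrarily close neighbor with logarithmic total sensitivity to each edit (Theorem 1). The guarantee holds for all series and all horizons at once, without stationarity, mixing or Lipschitz assumptions. We extend it to infinite series (Theorem 2) and to dense perturbations of real-valued series (Theorem 3). We then show that the rate in Theorem 1 is optimal among all accurate forecasters (Theorem 4), and that few black-box queries cannot attain it (Theorem 5).

### 1.1 Related Work

**Certified defenses for time series.** Randomized smoothing (Cohen et al., 2019) was adapted to probabilistic forecasts by Yoon et al. (2022) and to multivariate series by Liu et al. (2023). The closest guarantee to ours is that of Kumar et al. (2023). For a window of length $w$ and average perturbation size $\varepsilon$, they bound the change in average performance by $w\,\mathrm{erf}(\varepsilon/(2\sqrt2\sigma))$. These methods are efficient and apply directly to a given model. Our construction is not efficient, but it removes the dependence on the window.

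**Accuracy versus robustness.** In static classification, robustness can force a loss of accuracy (Tsipras et al., 2019), and smoothing certificates for $l_\infty$ decay with the dimension (Yang et al., 2020). Our results show that rolling forecasts behave differently.

**Merging of opinions.** Two successful forecasters of the same data must eventually agree (Blackwell and Dubins, 1962). Vovk (1987, 2007a) quantified this on individual sequences using a Hellinger martingale. Lemma 7 adapts that martingale to two aligned series. Splitting multi-step forecasts into residue classes is also a known device; see Vovk (2023).

**Neutral measures and defensive forecasting.** Levin (1976) used a fixed point argument to find a measure under which every sequence passes a given test. Defensive forecasting develops this idea (Vovk et al., 2005; Vovk, 2007b), and Vovk (2006) used it to build forecasters that every good competitor must imitate. Mohri et al. (2026) modify a sequence model slightly in total variation so that it has low decision regret. Those results compare a forecaster with outside competitors on one sequence. Our new step is to test a model against *its own forecasts on edited inputs*, and to find the fixed point among models whose likelihood is stable under edits.

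## 2 PRELIMINARIES

### 2.1 Rolling Probabilistic Forecasts

Let $A=\{0,\dots,B\}$ with $B\ge1$. This covers bounded count data and measurements stored at finite precision. Real values are treated in Section 4.3. Covariates are fixed and omitted, and logarithms are natural.

A *forecaster* $g$ assigns to each history $x_{1:t}$ and horizon $\tau\le n-t$ a law $g_\tau(x_{1:t})$ for the next $\tau$ values. We write $g_{[h]}(x_{1:t})$ for the last marginal of $g_h(x_{1:t})$.

An *autoregressive model* is a probability law $q$ on $A^n$. For a word $u$, let $q(u)$ be the probability that the series begins with $u$. The forecasts $q_\tau(x_{1:t})$ are the conditional laws of $q$, which are the laws obtained by sampling one step at a time.

### 2.2 Measures of Accuracy

The total one-step log loss of a model $q$ on a series $x$ is $-\log q(x)$. For a law $\mu$ on $[0,B]$ with cdf $F$, the continuous ranked probability score is
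$$\mathrm{CRPS}(\mu,y)=\int_0^B\big(F(r)-\mathbf 1\{y\le r\}\big)^2\,dr .$$

Randomized training, as used by Yoon et al. (2022), adds noise to the whole series, both inputs and targets. For a density $p$ on $\mathbb R^n$ and additive Gaussian noise, its loss on $x$ is
$$L_\sigma(p,x)=\mathbb E\big[-\log p(x+\sigma Z)\big],\qquad Z\sim\mathcal N(0,I_n).$$

## 3 DEFINING ROBUSTNESS FOR ROLLING FORECASTS

### 3.1 Perturbations as Edit Scripts

We describe a perturbation by instructions that read $x$ and write $x'$ from left to right:

- $\mathrm{add}(j)$, for an integer $|j|\le B$, reads a symbol $a$ and writes $a+j$, which must lie in $A$.
- $\mathrm{del}(a)$, for $a\in A$, reads a symbol, which must equal $a$, and writes nothing.
- $\mathrm{ins}(a)$, for $a\in A$, reads nothing and writes $a$.

We call $\mathrm{add}(0)$ a *copy* and every other instruction an *edit*. A *script* $e$ is a list of instructions that reads $n$ symbols and writes $n$ symbols. If it can be executed on $x$, we say that it *applies* to $x$ and denote its output by $e(x)$.

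Additive attacks and outliers use only $\mathrm{add}$. Missing or duplicated rows use the other instructions. So does the window shift $x'=(x_2,\dots,x_n,a)$, which takes two edits.

If $e$ has $k=k(e)$ edits with arguments $a_1,\dots,a_k$, its *cost* is
$$\lambda(e)=\psi(k)+2\sum_{i=1}^k\log(1+|a_i|),\qquad \psi(k)=k\log\big(28(1+n/k)\big),\tag{1}$$
with $\psi(0)=0$. The function $\psi$ is increasing and concave on $[0,\infty)$. For $1\le k\le n$ we have $\lambda(e)=O(k\log(2nB/k))$.

### 3.2 Formal Definition of Cumulative Deviation

Let $H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}\in[0,1]$ be the squared Hellinger distance.

**Definition 1.** Let $x'=e(x)$. Suppose that the first $s\ge0$ instructions of $e$ read $t_s$ symbols and write $t'_s$ symbols. The *cumulative deviation* of $g$ at horizon $\tau$ is
$$D_\tau(g;e,x)=\sum_{s:\ \max(t_s,t'_s)\le n-\tau}H^2\big(g_\tau(x_{1:t_s}),\,g_\tau(x'_{1:t'_s})\big).$$

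For additive perturbations, $t_s=t_s'=s$. The sum then compares the clean and corrupted forecasts at every time.

**Connection to Wasserstein robustness.** Yoon et al. (2022) compare two forecasts through $\Delta(\mu,\nu)=\max_{h\le\tau}W_1(\mu_h,\nu_h)$, the largest distance between corresponding marginals. For laws on $[0,B]^\tau$,
$$\Delta(\mu,\nu)\le B\,\mathrm{TV}(\mu,\nu)\le\sqrt2\,B\,H(\mu,\nu).\tag{2}$$
Thus at most $2D_\tau/\gamma^2$ forecasts move by more than $\gamma B$ in their sense. Hellinger distance also controls every bounded statistic of the whole predicted path.

**Connection to adversarial attacks.** The adversary may know the model and the entire series, including its future. It produces one corrupted record, from which all forecasts are made. The last condition is needed. If the second half of a binary series repeats a uniformly random first half, then one flip can ruin any chosen second-half forecast of an accurate model. An adversary who chooses a new flip for each forecast can ruin them all.

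## 4 THEORY AND FRAMEWORKS

All proofs are in Appendix A.

### 4.1 Robustness at Constant Regret

**Theorem 1.** *Let $p$ be any law on $A^n$, let $f$ be any forecaster whose predictions are supported in $[0,B]$, and let $\alpha\in(0,1)$. There is an autoregressive model $q$ with full support such that the following hold for every $x\in A^n$.*

*(a) We have $q(x)\ge(1-\alpha)p(x)$. In particular, $\mathrm{TV}(p,q)\le\alpha$, and the total log loss of $q$ exceeds that of $p$ by at most $\log\frac1{1-\alpha}$.*

*(b) For every $h\le n$,*
$$\sum_{t=0}^{n-h}\Big[\mathrm{CRPS}\big(q_{[h]}(x_{1:t}),x_{t+h}\big)-\mathrm{CRPS}\big(f_{[h]}(x_{1:t}),x_{t+h}\big)\Big]\le\frac{Bh}{2}\log\frac{12h^2}{\alpha}.$$

*(c) For every $\tau\le n$ and every script $e$ that applies to $x$,*
$$D_\tau(q;e,x)\le4\tau\Big(\lambda(e)+\log\frac1\alpha\Big).$$

The accuracy costs in (a) and (b) are totals over the whole series and do not depend on $n$. Neither part assumes that the data come from $p$. The forecaster $f$ may be the original model or an unrelated one, such as a quantile regressor.

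**Why the model has to change.** Let $p$ be the equal mixture of i.i.d. Bernoulli$(1/3)$ and i.i.d. Bernoulli$(2/3)$. On $1010\cdots$, it forecasts $1/2$ at every even time. If the first bit is flipped, it forecasts $2/5$ at every positive even time. One edit therefore causes cumulative deviation of order $n$. Training on data with independent bit flips only changes the two Bernoulli parameters, and the deviation remains linear.

**Idea of the proof.** First spread the mass of the model over edited series, so that $q(e(x))/q(x)$ is never much smaller than $\exp(-\lambda(e))$. Now consider a gambler who bets against $q$ on $x$, guided by the forecasts that $q$ makes on $e(x)$. If the cumulative deviation is large, this gambler becomes rich. Finally, reserve a small part of the mass of $q$ for the series on which such gamblers succeed. This changes the forecasts, and hence the gamblers. At a fixed point, no gambler succeeds on any series.

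**Accuracy under attack.** Suppose that $x\sim p$. Applying $H^2\le\mathrm{KL}/2$ and the chain rule along each residue class modulo $\tau$ gives
$$\mathbb E\sum_{t=0}^{n-\tau}H^2\big(p_\tau(x_{1:t}),q_\tau(x_{1:t})\big)\le\frac\tau2\,\mathrm{KL}(p\|q)\le\frac\tau2\log\frac1{1-\alpha}.$$
By (c) and the triangle inequality, the forecasts of $q$ on the corrupted record track the true conditional laws given the clean record. For fixed $B$, $\tau$ and $\alpha$, the average error vanishes under any $o(n)$ edits, uniformly over all processes $p$.

**Learning.** An online learning algorithm for log loss is itself a law on $A^n$. Hence imposing (c) increases the minimax log-loss regret of any model class by at most $\log\frac1{1-\alpha}$. In this application, the edits may also corrupt the data from which the algorithm learns.

### 4.2 The Lifetime Effect of an Outlier

For substitutions, the length of the series need not be known or finite.

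**Theorem 2.** *Let $p$ be any law on $A^{\mathbb N}$ and let $\alpha\in(0,1)$. There is a law $q\ge(1-\alpha)p$, positive on all finite words, with the following property. If $x,x'\in A^{\mathbb N}$ differ on a finite set $S$ of times, then for every $\tau\ge1$,*
$$\sum_{t=0}^\infty H^2\big(q_\tau(x_{1:t}),q_\tau(x'_{1:t})\big)\le3\tau\Big(\sum_{s\in S}\log(5Bs^2)+\log\frac{3\tau}\alpha\Big).$$

Yoon et al. (2022) study the propagation of an adversarial observation appended to the history. For an observation at time $T$, Theorem 2 bounds its total effect on all later one-step forecasts by $O(\log(2BT/\alpha))$.

### 4.3 Dense Perturbations of Real-Valued Series

For real-valued series, we combine Theorem 1 with a random quantizer whose rounding error is exactly Gaussian. We write $g(y\mid u)$ for the predictive density of a block $y$ given the history $u$.

**Theorem 3.** *Let $p$ be any positive Borel probability density on $\mathbb R^n$ and let $\sigma>0$. There is a forecaster $g$ for series in $[0,1]^n$, with predictive densities supported in $[0,1]^\tau$, such that the following hold for all $x,x'\in[0,1]^n$.*

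*(a) For all integers $0=t_0<t_1<\dots<t_r=n$,*
$$-\sum_{i=1}^r\log g\big(x_{t_{i-1}+1:t_i}\mid x_{1:t_{i-1}}\big)\le L_\sigma(p,x)+\log2 .$$

*(b) Put $\delta=x'-x$ and $\kappa=\sum_t\min\{1,|\delta_t|/\sigma\}$. For every $\tau\le n$,*
$$\sum_{t=0}^{n-\tau}H^2\big(g_\tau(x_{1:t}),g_\tau(x'_{1:t})\big)\le6\tau\Big(\psi(\kappa)+2\sum_{t=1}^n\log\big(1+|\delta_t|/\sigma\big)\Big).$$

*In particular, if $\|\delta\|_2\le\varepsilon\sqrt n$ with $0<\varepsilon\le\sigma$, then*
$$\frac1n\sum_{t=0}^{n-\tau}H^2\big(g_\tau(x_{1:t}),g_\tau(x'_{1:t})\big)\le6\tau\,\frac\varepsilon\sigma\log\frac{414\,\sigma}\varepsilon.\tag{3}$$

Bound (3) covers every perturbation with $\|\delta\|_\infty\le\varepsilon$. Its right side does not involve $n$, although each forecast may use the entire past. At a fixed horizon and tolerance, the certified perturbation per observation is thus a constant multiple of $\sigma$. The $l_2$ smoothing certificate gives order $\sigma/\sqrt n$ in the same setting.

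## 5 LOWER BOUNDS

### 5.1 Optimality of the Certificate

The rate in Theorem 1 cannot be improved, even for the weaker distance $\Delta$ and under a much weaker accuracy requirement.

**Theorem 4.** *Let $1\le k\le n/4$ and $1\le\tau\le n/4$. There is a law $p$ on $A^n$ with the following property. Suppose that a forecaster $g$ satisfies*
$$\mathbb E_{x\sim p}\,\Delta\big(g_\tau(x_{1:t}),p_\tau(x_{1:t})\big)\le B/4\qquad\text{for all }t\le n-\tau.\tag{4}$$
*Then there are $x,x'\in A^n$ differing in $k$ positions such that*
$$\sum_{t=0}^{n-\tau}\Delta\big(g_\tau(x_{1:t}),g_\tau(x'_{1:t})\big)^2\ge\frac{B^2}{128}\min\Big\{n,\ \tau k\log\frac{nB}k\Big\}.$$

By Pinsker's inequality, the model of Theorem 1 with $\alpha=1/10$ satisfies (4). Together with (2), this shows that the best cumulative squared Wasserstein deviation that can be guaranteed for every process is
$$\Theta\Big(B^2\min\big\{n,\ \tau k\log(nB/k)\big\}\Big).$$

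### 5.2 The Cost of Black-Box Access

Let $n=2m$. For $F:\{0,1\}^m\to\{0,1\}^m$, let $p_F$ be the law of $(K,F(K))$ with $K$ uniform. Any forecast of $p_F$ for the next symbol, or any sample path, can be produced with at most one evaluation of $F$.

Consider a randomized procedure that receives a history, makes at most $Q$ evaluations of $F$, and returns a number in $[0,1]$. Let $g^F(x_{1:t})$ be its expected output, read as the probability that the next bit is $1$. This includes sampling-based methods such as randomized smoothing.

**Theorem 5.** *Let $1\le k\le m$ and $Q\le\frac18\binom mk$. Suppose that $\mathbb E_{x\sim p_F}|g^F(x_{1:t})-x_{t+1}|\le1/8$ for all $F$ and all $m\le t<n$. Then there are $F$ and series $x,x'$ differing in $k$ positions with*
$$\sum_{t=0}^{n-1}\big|g^F(x_{1:t})-g^F(x'_{1:t})\big|^2\ge n/32 .$$

Taking $k$ to be a small constant multiple of $n$ shows that a general black-box implementation of Theorem 1, with $\alpha$ a small constant, needs $2^{\Omega(n)}$ queries.

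## 6 CONCLUSION

Over a run of rolling forecasts on a finite alphabet, worst-case robustness costs only constant regret, and we have determined its optimal rate. For real-valued series, the dependence of smoothing certificates on context length can be removed at a cost of one bit over randomized training. The remaining obstacle is computational.

It would be useful to identify model classes for which the robust neighbor can be computed or learned efficiently. We also do not know whether the dependence on $\tau$ and $\varepsilon/\sigma$ in (3) is optimal.

## A PROOF OF THEORETICAL RESULTS

### A.1 A Neutral Measure with Stable Likelihood

Let $\Omega$ be a finite set. A *test* is a function $E(q,x)\ge0$, defined for laws $q$ with full support on $\Omega$ and for $x\in\Omega$, that is continuous in $q$ and satisfies
$$\sum_xq(x)E(q,x)\le1 .$$
A nonnegative combination of tests with total weight at most $1$ is again a test. The next lemma is a constrained form of the theorem of Levin (1976).

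**Lemma 6.** *Let $d$ be a metric on $\Omega$ with $\sum_{y\ne x}\exp(-d(x,y))\le1$ for every $x$. For every law $p$, test $E$ and $\alpha\in(0,1)$, there is a law $q$ with full support such that, for all $x,y$,*
$$q(x)\ge(1-\alpha)p(x),\qquad q(y)\ge\frac\alpha2\exp(-d(x,y))\,q(x),\qquad E(q,x)\le\frac3\alpha .$$

*Proof.* Put $\beta=\alpha/2$. Let $K(x,x)=1$, and let $K(x,y)=\beta\exp(-d(x,y))$ for $x\neq y$. The kernel $K$ is positive and symmetric, and its row sums lie in $[1,1+\beta]$. The triangle inequality gives $K(y,z)\ge K(y,x)K(x,z)$.

For a law $\nu$ on $\Omega$, define
$$q_\nu(x)=\frac1{Z_\nu}\sum_zK(x,z)\big[(1-\beta)p(z)+\beta\nu(z)\big],$$
where $Z_\nu\in[1,1+\beta]$ is the normalizing constant. The law $q_\nu$ has full support and depends continuously on $\nu$. It satisfies $q_\nu(y)\ge K(y,x)q_\nu(x)$. Keeping only the term $z=x$ gives
$$q_\nu\ge\frac{1-\beta}{1+\beta}\,p\ge(1-\alpha)p,\qquad q_\nu\ge\frac{\beta}{1+\beta}\,\nu\ge\frac\alpha3\,\nu .$$
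So the first two conclusions hold for every $\nu$.

Set $u_\nu(x)=E(q_\nu,x)-3/\alpha$. Since $\nu\le(3/\alpha)q_\nu$ and $E$ is a test,
$$\sum_x\nu(x)u_\nu(x)\le0.\tag{5}$$
Let $u_\nu^+=\max(u_\nu,0)$ and $s_\nu=\sum_xu_\nu^+(x)$. The map $\nu\mapsto(\nu+u_\nu^+)/(1+s_\nu)$ sends the probability simplex continuously into itself. By Brouwer's theorem it has a fixed point $\nu$, at which $u_\nu^+=s_\nu\nu$. If $s_\nu>0$, then $u_\nu>0$ on the support of $\nu$, contradicting (5). Hence $s_\nu=0$, so $u_\nu\le0$ everywhere. Take $q=q_\nu$. ∎

### A.2 Tests for Robustness and Accuracy

From now on $\Omega=A^n$. Fix a script $e$ with $N$ instructions and a horizon $\tau$. Call $s\in\{0,\dots,N\}$ *clean* if instructions $s+1,\dots,s+\tau$ exist and are all copies. For clean $s$ and $x'=e(x)$, put
$$h_s(q,x)=H^2\big(q_\tau(x_{1:t_s}),q_\tau(x'_{1:t'_s})\big).$$
Because $e$ is fixed, this depends on $x$ only through $x_{1:t_s}$.

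**Lemma 7.** *The function*
$$E_{e,\tau}(q,x)=\sqrt{\frac{q(e(x))}{q(x)}}\ \exp\Big(\frac1\tau\sum_{s\text{ clean}}h_s(q,x)\Big),$$
*defined to be $0$ when $e$ does not apply to $x$, is a test.*

*Proof.* Continuity holds because $q$ has full support. Fix a residue $r$ modulo $\tau$, and call $s$ *selected* if it is clean and $s\equiv r$. The windows $\{s+1,\dots,s+\tau\}$ of the selected positions are disjoint. Partition the instructions into segments consisting of these windows and the remaining single instructions. At each boundary $s$ between segments, including $0$ and $N$, define
$$M_s=\sum_u\sqrt{q(u)q(u')}\ \exp\Big(\sum_{\text{selected }s'<s}h_{s'}\Big).$$
Here $u$ ranges over the words of length $t_s$ on which the first $s$ instructions can be executed, and $u'$ is the corresponding output. We have $M_0=1$.

Consider passing to the next boundary. After summing over the extensions of $u$, the term of $u$ is multiplied by one of the following factors.

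- Across a selected window, the factor is
$$\exp(h_s)\sum_{v\in A^\tau}\sqrt{q(v\mid u)\,q(v\mid u')}=\exp(h_s)(1-h_s)\le1 .$$
- Across a single $\mathrm{add}(j)$, it is $\sum_{a:\ a,\,a+j\in A}\sqrt{q(a\mid u)\,q(a+j\mid u')}$, which is at most $1$ by Cauchy–Schwarz.
- Across $\mathrm{del}(a)$ it is $\sqrt{q(a\mid u)}\le1$, and across $\mathrm{ins}(a)$ it is $\sqrt{q(a\mid u')}\le1$.

Thus $M_N\le1$. Writing $S_r$ for the sum of $h_s$ over the selected positions, we have shown that
$$\sum_{x:\ e\text{ applies}}\sqrt{q(x)q(e(x))}\,\exp(S_r)\le1 .$$
Average over $r$ and use $\exp(\frac1\tau\sum_rS_r)\le\frac1\tau\sum_r\exp(S_r)$. ∎

The next test adapts the Hoeffding supermartingale used for square loss in defensive forecasting (Vovk, 2007b).

**Lemma 8.** *Let $R_h(q,x)$ be the left side of Theorem 1(b). Then $C_h(q,x)=\exp\big(\frac2{Bh}R_h(q,x)\big)$ is a test.*

*Proof.* Continuity is clear. Let $x\sim q$ and condition on $x_{1:t}$. Let $G$ and $F$ be the cdfs of $q_{[h]}(x_{1:t})$ and $f_{[h]}(x_{1:t})$, and put $V=\int_0^B(G-F)^2$. The $t$-th summand of $R_h$ is
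$$d_t=-V+\xi(x_{t+h}),\qquad \xi(y)=2\int_0^B\big(G(r)-F(r)\big)\big(G(r)-\mathbf 1\{y\le r\}\big)\,dr .$$
The variable $\xi(x_{t+h})$ has conditional mean zero. Its range has length at most $2\int_0^B|G-F|\le2\sqrt{BV}$. Hoeffding's lemma gives
$$\mathbb E\Big[\exp\Big(\frac{2d_t}B\Big)\,\Big|\,x_{1:t}\Big]\le\exp\Big(-\frac{2V}B+\frac18\cdot\frac4{B^2}\cdot4BV\Big)=1 .$$
Since $d_t$ is determined by $x_{1:t+h}$, the product of $\exp(2d_t/B)$ over one residue class modulo $h$ has expectation at most $1$. The function $C_h$ is the geometric mean of these $h$ products, so it is at most their arithmetic mean. ∎

We combine the tests for a general cost function.

**Lemma 9.** *Let $\mathcal E$ be a set of scripts, and let $\ell:\mathcal E\to(0,\infty)$ satisfy $\sum_{e\in\mathcal E}\exp(-\ell(e))\le1$. Suppose that*
$$d(x,y)=\min\{\ell(e):e\in\mathcal E,\ e(x)=y\}\quad(x\ne y),\qquad d(x,x)=0,$$
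*defines a finite metric on $A^n$. Then for all $p,f,\alpha$ there is a law $q$ with full support that satisfies Theorem 1(a) and (b). Moreover, whenever $e\in\mathcal E$ applies to $x$ and $\tau\le n$,*
$$q(e(x))\ge\frac\alpha2\exp(-\ell(e))\,q(x),\tag{6}$$
$$D_\tau(q;e,x)\le\tau\Big(k(e)+\frac32\ell(e)+\log(17\tau^2)+\frac32\log\frac1\alpha\Big).\tag{7}$$

*Proof.* There are finitely many scripts. For fixed $x$, different outputs come from different scripts, so $\sum_{y\ne x}\exp(-d(x,y))\le1$. By Lemmas 7 and 8,
$$E=\sum_{\tau=1}^n\frac1{4\tau^2}\Big(C_\tau+\sum_{e\in\mathcal E}\exp(-\ell(e))\,E_{e,\tau}\Big)$$
is a test, since its total weight is at most $\pi^2/12<1$. Let $q$ be given by Lemma 6. Then (a) and (6) hold. The inequality $E\le3/\alpha$ gives $C_h\le12h^2/\alpha$, which is (b).

The same inequality gives $E_{e,\tau}\le12\tau^2\exp(\ell(e))/\alpha$. Taking logarithms and using (6), we get
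$$\frac1\tau\sum_{s\text{ clean}}h_s\le\log\frac{12\tau^2}\alpha+\ell(e)+\frac12\Big(\ell(e)+\log\frac2\alpha\Big)\le\frac32\ell(e)+\log(17\tau^2)+\frac32\log\frac1\alpha .$$

It remains to count the positions in Definition 1 that are not clean. At such a position, at least $\tau$ symbols remain to be read. So the next $\tau$ instructions exist, and one of them is an edit. There are therefore at most $\tau k(e)$ such positions, and each contributes at most $1$. This proves (7). ∎

### A.3 Proof of Theorem 1

A script without edits has deviation zero. We apply Lemma 9 to the set $\mathcal E$ of all other scripts, with $\ell=\lambda$.

**Summability.** Give an edit with argument $a$ the weight $(1+|a|)^{-2}$. The total weight of all possible edits is at most $2(\pi^2/6-1)+2\cdot\pi^2/6<5$.

A script with $k$ edits has length $n$ plus its number of insertions, which is at most $n+k$. Pad it with copies to length $n+k$. This padding is injective, because the original length can be recovered by counting insertions. Since $\binom{n+k}k\le(2.8(1+n/k))^k$,
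$$\sum_{e\in\mathcal E}\exp(-\lambda(e))\le\sum_{k\ge1}\binom{n+k}k\,5^k\big(28(1+n/k)\big)^{-k}\le\sum_{k\ge1}2^{-k}=1 .$$

**Metric property.** Any two series are related by $\mathrm{add}$ instructions, so $d$ is finite. Negating the arguments of $\mathrm{add}$ and exchanging $\mathrm{ins}$ with $\mathrm{del}$ inverts a script at the same cost. So $d$ is symmetric.

For the triangle inequality, let $e_1(x)=y$ and $e_2(y)=z$. Each symbol of $y$ is written by one instruction of $e_1$ and read by one instruction of $e_2$. Merge these two instructions as follows.

| In $e_1$ | In $e_2$ | Merged |
|---|---|---|
| $\mathrm{add}(i)$ | $\mathrm{add}(j)$ | $\mathrm{add}(i+j)$ |
| $\mathrm{add}(i)$ | $\mathrm{del}(a)$ | $\mathrm{del}(a-i)$ |
| $\mathrm{ins}(a)$ | $\mathrm{add}(j)$ | $\mathrm{ins}(a+j)$ |
| $\mathrm{ins}(a)$ | $\mathrm{del}(a)$ | nothing |

Keep the deletions of $e_1$ and the insertions of $e_2$ in their places between the symbols of $y$. The resulting script maps $x$ to $z$ and has at most $k(e_1)+k(e_2)$ edits. The function $\psi$ is increasing and subadditive, and $\log(1+|a\pm b|)\le\log(1+|a|)+\log(1+|b|)$. So the new script costs at most $\lambda(e_1)+\lambda(e_2)$.

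**Conclusion.** Lemma 9 gives (a), (b) and (7). For $e\in\mathcal E$, we have $k(e)\le\lambda(e)/2$ and $\log(17\tau^2)\le2\log(28(n+1))\le2\lambda(e)$. Substituting these into (7) proves (c). ∎

### A.4 Proof of Theorem 2

Fix $n$. Let $\mathcal E$ consist of the scripts $(\mathrm{add}(j_1),\dots,\mathrm{add}(j_n))$ with some $j_s\neq0$, and put
$$\ell(e)=\sum_{s:\ j_s\ne0}\log(5Bs^2).$$
The associated $d$ is a weighted Hamming metric, and
$$\sum_{e\in\mathcal E}\exp(-\ell(e))=\prod_{s=1}^n\Big(1+\frac2{5s^2}\Big)-1\le\exp(\pi^2/15)-1<1 .$$
Apply Lemma 9 to the marginal of $p$ on $A^n$, with any $f$, and call the result $q^{(n)}$. Since $k(e)\le\ell(e)$ and $\log(17\tau^2)\le3\log(3\tau)$, inequality (7) gives
$$D_\tau(q^{(n)};e,x)\le3\tau\big(\ell(e)+\log(3\tau/\alpha)\big).\tag{8}$$

By a diagonal argument, pass to a subsequence along which $q^{(n)}(u)$ converges for every finite word $u$. The limits are consistent and define a law $q$ on $A^{\mathbb N}$. We have $q\ge(1-\alpha)p$ on cylinders, and hence as measures.

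Let $u$ have length $t$, with $1\le t\le n$. Some word $v$ of length $t$ has $q^{(n)}(v)\ge(B+1)^{-t}$. Apply (6) to $vz$ and $uz$ and sum over all suffixes $z$. This gives
$$q^{(n)}(u)\ge\frac\alpha2\,(5Bt^2)^{-t}(B+1)^{-t},$$
uniformly in $n$. Thus $q(u)>0$, and every forecast of $q^{(n)}$ converges to the corresponding forecast of $q$.

For $n\ge\max S$, the right side of (8) does not depend on $n$. Taking limits bounds each finite partial sum in Theorem 2, and therefore the whole sum. ∎

### A.5 Proof of Theorem 3

**The quantizer.** We use a form of the layered multishift coupling of Wilson (2000). Independently for each $t$, let $U_t$ be uniform on $[0,1)$ and let $w_t=2\sigma\|G_t\|_2$, where $G_t\sim\mathcal N(0,I_3)$ is independent of $U_t$. Write $\omega=(w_t,U_t)_{t\le n}$. Define the cell index and the cell center by
$$J_t(a)=\lfloor a/w_t+U_t\rfloor,\qquad c_t(j)=w_t\,(j-U_t+1/2),$$
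and apply $J$ and $c$ to vectors coordinatewise.

Given $w_t$, the error $c_t(J_t(a))-a$ is uniform on $(-w_t/2,w_t/2]$. One coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence the error has the law of one coordinate of $\sigma G_t$, and for each fixed $x$,
$$c(J(x))\ \overset{d}{=}\ x+\sigma Z.\tag{9}$$
Moreover, $J_t$ is monotone and $\mathbb E[J_t(a)\mid w_t]=a/w_t$. Therefore
$$\mathbb E|J_t(a)-J_t(b)|=|a-b|\;\mathbb E\frac1{w_t}=\frac{|a-b|}{\sigma\sqrt{2\pi}}\le\frac{|a-b|}\sigma.\tag{10}$$

**The forecaster.** The indices of points of $[0,1]$ lie in $A_\omega=\{0,\dots,B_\omega\}$, where $B_\omega=1+\max_t\lfloor1/w_t\rfloor$. Define a law on $A_\omega^n$ by
$$p^\omega(j)=\frac{p(c(j))\prod_tw_t}{N_\omega},\qquad N_\omega=\sum_{j\in A_\omega^n}p(c(j))\prod_tw_t .$$
Extending the sum to $\mathbb Z^n$ and integrating over the $U_t$ gives $\mathbb EN_\omega\le\int p=1$.

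For each alphabet, enumerate the laws with rational probabilities. For each of them, fix a model given by Theorem 1 with $\alpha=1/4$. Let $q^\omega$ be the model attached to the first rational law that dominates $\frac23p^\omega$. Such a law exists because $p^\omega$ has full support. This choice is measurable in $\omega$ and satisfies $q^\omega\ge\frac12p^\omega$. Every script with an edit has $\lambda(e)\ge\log56>2\log4$, so all scripts satisfy
$$D_\tau(q^\omega;e,j)\le6\tau\lambda(e).\tag{11}$$

To sample from $g_\tau(x_{1:t})$, proceed in three steps.

1. Draw $\omega$ and quantize the history.
2. Draw the next $\tau$ indices from $q^\omega$, conditionally on the quantized history.
3. Replace each index independently by a uniform point in the intersection of its cell with $[0,1]$. If that intersection has length zero, use a uniform point of $[0,1]$.

The density of $g$ is defined pointwise as the expectation over $\omega$ of the conditional density.

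**Proof of (a).** The argument is related to the dequantization bound of Theis et al. (2016). Fix $x$, and assume that $L_\sigma(p,x)<\infty$, since otherwise there is nothing to prove. Almost surely, the cell of each $x_t$ meets $[0,1]$ in an interval of positive length at most $w_t$. For a block $I=\{t_{i-1}+1,\dots,t_i\}$, it follows that
$$g(x_I\mid x_{1:t_{i-1}})\ge\mathbb E\left[\frac{q^\omega\big(J(x)_I\mid J(x)_{1:t_{i-1}}\big)}{\prod_{t\in I}w_t}\right].$$
Apply Jensen's inequality to each block and sum, noting that $\log w_t$ is integrable. The left side of (a) is then at most
$$\mathbb E\Big[-\log q^\omega(J(x))+\sum_t\log w_t\Big]\le\mathbb E\big[-\log p(c(J(x)))\big]+\mathbb E\log N_\omega+\log2 .$$
The first term on the right equals $L_\sigma(p,x)$ by (9). The second is at most $\log\mathbb EN_\omega\le0$.

**Proof of (b).** Let $e_\omega$ be the script of $\mathrm{add}$ instructions that maps $J(x)$ to $J(x')$. The quantity $H^2$ is jointly convex, and it does not increase when the same Markov kernel is applied to both arguments. By (11), the sum in (b) is therefore at most
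$$\mathbb E\,D_\tau\big(q^\omega;e_\omega,J(x)\big)\le6\tau\,\mathbb E\lambda(e_\omega).$$
By (10), $\mathbb Ek(e_\omega)\le\kappa$. Since $\psi$ and $a\mapsto\log(1+a)$ are increasing and concave, (10) and Jensen's inequality give
$$\mathbb E\lambda(e_\omega)\le\psi(\kappa)+2\sum_t\log(1+|\delta_t|/\sigma).$$
This proves (b).

For (3), put $\rho=\varepsilon/\sigma\le1$. Both $\kappa$ and $\sum_t\log(1+|\delta_t|/\sigma)$ are at most $\|\delta\|_1/\sigma\le n\rho$. Finally,
$$\psi(n\rho)+2n\rho\le n\rho\big(\log(56/\rho)+2\big)\le n\rho\log(414/\rho).\qquad∎$$

### A.6 Proof of Theorem 4

Put
$$L=\lfloor n/(2k)\rfloor\ge2,\qquad b=\lfloor\log_2(LB)\rfloor\ge1,\qquad M=\min\{kb,\lfloor n/(4\tau)\rfloor\}.$$
There are $LB$ words in $A^L$ with exactly one nonzero entry, so such a word can encode $b$ bits injectively.

Draw independent uniform bits $\zeta_1,\dots,\zeta_{kb}$ and encode them in $k$ such words. These words form the first $kL$ entries of $x$. At the times $s_j=kL+j\tau$, for $j=1,\dots,M$, set $x_{s_j}=B\zeta_j$. Set all other entries to zero. Let $p$ be the law of $x$. Let $x'$ be obtained by setting the first $kL$ entries to zero, which changes exactly $k$ entries.

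Fix $j\le M$ and $t\in\{s_j-\tau,\dots,s_j-1\}$. Then $t\le3n/4\le n-\tau$, and the forecast at time $t$ covers time $s_j$. Let $\mu$ and $\mu'$ be the marginals for time $s_j$ of $g_\tau(x_{1:t})$ and $g_\tau(x'_{1:t})$. Write $[a]$ for the point mass at $a$.

The history $x_{1:t}$ determines $\zeta_j$, so (4) gives
$$\mathbb E\,W_1(\mu,[B\zeta_j])\le B/4 .$$
The history $x'_{1:t}$ depends only on $\zeta_1,\dots,\zeta_{j-1}$, so $\mu'$ is independent of $\zeta_j$. Since $W_1(\mu',[0])+W_1(\mu',[B])\ge B$,
$$\mathbb E\,W_1(\mu',[B\zeta_j])\ge B/2 .$$
Hence $\mathbb E\,W_1(\mu,\mu')\ge B/4$, and the $t$-th term in Theorem 4 has expectation at least $B^2/16$.

There are $M\tau$ such times $t$. We have $L^3\ge4L\ge n/k$, so $b\ge\frac12\log_2(LB)\ge\frac18\log(nB/k)$. Also, $\tau\lfloor n/(4\tau)\rfloor\ge n/8$. Thus
$$M\tau\ge\tfrac18\min\{n,\ \tau k\log(nB/k)\}.$$
The claimed bound holds in expectation, and therefore for some pair $x,x'$. ∎

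### A.7 Proof of Theorem 5

Choose $F$ and $K$ independently and uniformly. Let $K'$ be obtained from $K$ by flipping a uniformly random set of $k$ bits. Put
$$z=F(K),\qquad x=(K,z),\qquad x'=(K',z).$$
Let $F_0$ agree with $F$ except at $K$, where its value is drawn afresh. Then $(K,K')$, $z$ and $F_0$ are independent.

Fix $i\le m$ and let $t=m+i-1$. Run the procedure on $x'_{1:t}$ with oracle $F_0$. This run is determined by $K'$, $z_{1:i-1}$, $F_0$ and the procedure's internal randomness. Given these, $z_i$ is a uniform bit, so the output has expected distance $1/2$ from $z_i$.

Given the same variables, $K$ is uniform among the $\binom mk$ words at Hamming distance $k$ from $K'$. So the run queries $K$ with probability at most $Q/\binom mk\le1/8$. Unless it does, it coincides with the run using oracle $F$.

The map $a\mapsto|a-z_i|$ is affine on $[0,1]$, so we may average over the internal randomness to obtain
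$$\mathbb E\,|g^F(x'_{1:t})-z_i|\ge\tfrac12-\tfrac18=\tfrac38 .$$
By assumption, $\mathbb E\,|g^F(x_{1:t})-z_i|\le1/8$. The triangle inequality and Jensen's inequality give
$$\mathbb E\,\big|g^F(x_{1:t})-g^F(x'_{1:t})\big|^2\ge\tfrac1{16}.$$
Summing over $i$ gives expectation at least $m/16=n/32$. Some choice of $F$, $x$ and $x'$ therefore satisfies the bound. ∎
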